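# Equivalence of Rigid Categorial Grammars Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, over a fixed alphabet, no algorithm decides whether two classical categorial grammars that assign a single type to each symbol generate the same strings. This has two consequences for learning. First, for no k is there an algorithm that selects a grammar with minimal language from a finite set of k-valued grammars, which answers a question of Kanazawa (1996). Second, although these grammars are identifiable in the limit, the amount of data required is not bounded by any computable function of the size of the target grammar. This holds for every learner, even one that receives negative data. The proof rests on a way of expressing a statement about a finite union as an equation between two rigid grammars.

**Key words:** categorial grammar, equivalence problem, identification in the limit, rigid grammar, tell-tale, undecidability.

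## 1. Introduction

A learner who receives only grammatical sentences is never contradicted when her grammar generates too much. The usual remedy, known as the Subset Principle (Berwick 1985), is to prefer a hypothesis with a minimal language among those that fit the data. A theory of acquisition should say whether this choice can be carried out, and how much evidence is needed before it leads to the right grammar.

Kanazawa (1996) proved that the classical categorial grammars with at most k types per symbol are identifiable in the limit from strings, in the sense of Gold (1967). His paper leaves both matters open. His learner uses the algorithm of Buszkowski and Penn (1990) to produce finitely many candidates, and he asks whether there is any k for which a minimal candidate can be computed (Section 5.1). His proof gives no bound on the data, and he notes the lack of an efficient learner even for *rigid* grammars, the case k = 1 (Section 6). The rigid case is central, because it models the learning of an arbitrary categorial grammar from sentences in which lexical ambiguity has been resolved.

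This paper shows that equivalence of rigid grammars is undecidable. It follows that the minimal candidate cannot be computed for any k, and that no learner has a computable bound on the data it needs.

For unrestricted context-free grammars, undecidability of equivalence is classical (Bar-Hillel, Perles, and Shamir 1961), and Kanazawa (1994) showed that minimal candidates cannot be computed for unrestricted categorial grammars. For rigid grammars, consistent learning from strings is NP-hard (Costa Florêncio 2002), while over two letters there is a linear-time learner (Seginer 2002). Emptiness of intersection is undecidable under bounded lexical ambiguity (Foret 2001; see also Vishnikin 2025). The closest work is that of Vishnikin and Okhotin (2025), who show that every context-free language without the empty string is an inverse homomorphic image of a rigid language.

Results of this kind do not settle equivalence. For simple deterministic grammars, inclusion is undecidable (Friedman 1976) but equivalence is decidable (Korenjak and Hopcroft 1966). The usual reductions to equivalence form a union or compare a language with the set of all strings. Rigid languages are not closed under union (Vishnikin 2022), and even $a^+$ is not one of them.

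Our substitute for union is an elementary fact, Sperner's lemma in dimension one. Suppose that a list has a red item somewhere before a blue item. If every item is red or blue, then some red item is immediately followed by a blue one. If an item can be neither, this may fail. Thus an equation between two sets of lists can express that two languages cover a third, and rigid grammars can describe both sets. Section 3 develops this reduction. Section 4 proves that the resulting covering problem is undecidable, and Section 5 draws the consequences for learning.

## 2. Preliminaries

### 2.1. Classical Categorial Grammars

*Types* are built from primitive types, one of which is the distinguished type $t$, by the operators $\backslash$ and $/$. Sequences of types are reduced by the rules

$$A,\ A\backslash B \Rightarrow B \qquad\text{and}\qquad B/A,\ A \Rightarrow B.$$

A *grammar* $G$ over a finite alphabet $\Sigma$ assigns finitely many types to each symbol. A string *derives* $A$ if some choice of types for its symbols reduces to $A$. The language $\mathrm L(G)$ consists of the strings that derive $t$. The grammar is *k-valued* if no symbol has more than $k$ types, and *rigid* if it is 1-valued. Its *size* $\|G\|$ is the total length of its type assignments. Membership in $\mathrm L(G)$ is decidable, uniformly in $G$.

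The *head subtypes* of a type are the type itself and, if it is $A\backslash B$ or $B/A$, the head subtypes of $B$. Following the functors down from the root of a derivation leads to a symbol, the *ultimate functor*. The derived type is a head subtype of the type of this symbol.

### 2.2. Learning

A *learning function* maps finite sequences of strings to grammars. It need not be computable. A *tell-tale* of a rigid language $L$ is a finite set $D\subseteq L$ such that no rigid language $L'$ satisfies $D\subseteq L'\subsetneq L$ (Angluin 1980). Every rigid language has one, by Kanazawa's theorem.

To allow negative data, let $\varphi$ map finite sets of strings, each labeled as grammatical or ungrammatical, to grammars. A *characteristic sample* of $L$ for $\varphi$ is a finite set $D$, labeled according to $L$, such that $\mathrm L(\varphi(D'))=L$ for every finite $D'\supseteq D$ labeled according to $L$.

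### 2.3. Statement of the Results

THEOREM 1 (Main Theorem). *Let $K$ be a recursively enumerable set of positive integers. There are an alphabet $\Sigma$ and computable sequences $G_n, G'_n$ $(n\ge1)$ of rigid grammars over $\Sigma$ such that*

(i) *$G_n$ and $G'_n$ differ only in the type of one symbol;*

(ii) *$\mathrm L(G'_n)$ is an infinite subset of $\mathrm L(G_n)$;*

(iii) *$\mathrm L(G'_n)\ne\mathrm L(G_n)$ if and only if $n\in K$.*

*Hence, over every sufficiently large alphabet, equivalence of rigid grammars is $\Pi^0_1$-complete.*

THEOREM 2. *Let $\Sigma$ be sufficiently large. For no $k\ge1$ is there a computable function $\mu$ that maps each non-empty finite set $\mathcal G$ of $k$-valued grammars over $\Sigma$ to a member of $\mathcal G$ whose language is minimal in $\{\mathrm L(G)\mid G\in\mathcal G\}$.*

THEOREM 3. *Let $\Sigma$ be sufficiently large, and let $\beta\colon\mathbb N\to\mathbb N$ be computable. All grammars below are over $\Sigma$.*

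(i) *For some rigid $G$, every tell-tale of $\mathrm L(G)$ contains a string longer than $\beta(\|G\|)$.*

(ii) *For every learning function there are a rigid $G$ with infinite language and an $i>\beta(\|G\|)$ such that the function does not return a grammar for $\mathrm L(G)$ when given the first $i$ strings of $\mathrm L(G)$ in length-lexicographic order.*

(iii) *For every $\varphi$ there is a rigid $G$ such that $\mathrm L(G)$ has no characteristic sample for $\varphi$ consisting of strings of length at most $\beta(\|G\|)$.*

## 3. Triangular Rule Systems

### 3.1. Translation into Rigid Grammars

A *rule system* is a finite list of context-free rules, with no designated start symbol. A *form* is a string of terminals and non-terminals, and $\mathrm L(\alpha)$ is the set of terminal strings derivable from the form $\alpha$.

DEFINITION 4. A rule system is *triangular* if each rule has a designated terminal, its *anchor*, that occurs exactly once in this rule and in no earlier rule.

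An anchor may occur freely in later rules.

PROPOSITION 5. *Let $S$ be a non-terminal of a triangular system. For each terminal $x$ take new symbols $x^-$ and $x^+$, and let $\eta$ be the homomorphism with $\eta(x)=x^-xx^+$. One can compute a rigid grammar whose language is $\eta(\mathrm L(S))$.*

*Proof.* Treat the non-terminals as primitive types, with $S=t$. Take further primitive types $l_x,r_x,p_x$ for each terminal $x$. Assign $l_x$ to $x^-$, $r_x$ to $x^+$, and a type $A_x$ to $x$. If $x$ is not an anchor, let $A_x=p_x$.

The types of the anchors are defined in the order of the rules. Let $X\to\alpha x\alpha'$ have anchor $x$. By triangularity, $A_y$ is already defined for each terminal $y$ in $\alpha\alpha'$. Replace each such $y$ by $l_y,A_y,r_y$. This turns $\alpha$ into a sequence of types $B_1,\dots,B_p$ and $\alpha'$ into a sequence $C_1,\dots,C_q$. Put

$$D=B_p\backslash(\cdots(B_1\backslash X)\cdots),\qquad D'=(\cdots(D/C_q)\cdots)/C_1,\qquad A_x=l_x\backslash(D'/r_x).$$

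Induction on context-free derivations shows that $\eta(w)$ derives $X$ whenever $w\in\mathrm L(X)$.

For the converse, note that a proper head subtype of $A_x$ either has main operator $/$ or is $B_j\backslash(\cdots(B_1\backslash X)\cdots)$ with $0\le j\le p$. None of these has the shape $\cdot\,\backslash(\cdot/\cdot)$, and none is $l_y$, $r_y$ or $p_y$. So the types $l_y,A_y,r_y$ are derived only by the one-symbol strings $y^-,y,y^+$, respectively. If a string derives a non-terminal $X$, its ultimate functor is the anchor of a rule for $X$, applied to all its arguments. By induction on length, the string lies in $\eta(\mathrm L(X))$. ∎

### 3.2. From Coverings to Equations

DEFINITION 6. A *covering instance* of *width* $p\ge1$ consists of a triangular system and forms $\psi,\chi_1,\dots,\chi_p$ with $\emptyset\ne\mathrm L(\chi_j)\subseteq\mathrm L(\psi)$ for all $j$. It is *covered* if $\mathrm L(\psi)=\mathrm L(\chi_1)\cup\dots\cup\mathrm L(\chi_p)$.

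LEMMA 7 (Key Lemma). *From a covering instance of width $p\ge2$ one can compute an instance of width $p-1$, with two more terminals, that is covered if and only if the original one is. All forms of the new instance have infinite languages.*

*Proof.* Take new terminals $u,\#$ and a new non-terminal $U$, and append the rules

$$U\to u,\qquad U\to u\,\psi\,\#\,U,$$

with anchors $u$ and $\#$. The strings in $\mathrm L(U)$ are $ux_1\#\cdots ux_r\#u$, with $r\ge0$ and all $x_i\in\mathrm L(\psi)$. Such a string determines the list $(x_1,\dots,x_r)$. The new instance has the forms

$$\begin{aligned}
\psi'&=U\chi_1\#\,U\chi_2\#\,U,\\
\chi'_2&=U\chi_1\#\,u\chi_2\#\,U,\\
\chi'_q&=U\chi_1\#\,U\chi_q\#\,U\chi_2\#\,U\qquad(3\le q\le p).
\end{aligned}$$

The form $\psi'$ generates the lists with $x_i\in\mathrm L(\chi_1)$ and $x_j\in\mathrm L(\chi_2)$ for some $i<j$. The form $\chi'_2$ requires in addition that $j=i+1$. For $q\ge 3$, the form $\chi'_q$ requires a member of $\mathrm L(\chi_q)$ strictly between positions $i$ and $j$. These are infinite subsets of $\mathrm L(\psi')$.

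Suppose that the original instance is covered. In a list generated by $\psi'$, choose $i<j$ as above with $j-i$ least. If $j=i+1$, the list is generated by $\chi'_2$. Otherwise $x_{i+1}$ lies in neither $\mathrm L(\chi_1)$ nor $\mathrm L(\chi_2)$. It therefore lies in $\mathrm L(\chi_q)$ for some $q\ge3$, and the list is generated by $\chi'_q$.

Conversely, let $x\in\mathrm L(\psi)$ lie in no $\mathrm L(\chi_q)$. Choose $y_1\in\mathrm L(\chi_1)$ and $y_2\in\mathrm L(\chi_2)$. The list $(y_1,x,y_2)$ is generated by $\psi'$ and by no $\chi'_q$. ∎

## 4. Undecidability of Covering

Fix a recursively enumerable set $K$ of positive integers. For each $n\ge 1$ we construct an instance that is covered exactly when $n\notin K$. Each use of Lemma 7 adds terminals, so both the rule system and the width must be independent of $n$.

### 4.1. Computations as Words

We first put Hartmanis's (1967) encoding of computations into a convenient shape. For $i\in\{0,1\}$, write $\bar\imath=1-i$.

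Let $\Gamma$ be a finite alphabet in which each letter has *color* 0 or 1. It contains *dividers* $\diamond_0,\diamond_1$, of colors 0 and 1, and a letter $\ast$ of color 1. Its other letters are *ordinary*. A word is *well-colored* if the color changes from one letter to the next only when the second letter is a divider. A word is *$i$-balanced* if it is $u\diamond_{\bar\imath}v$, where $|u|=|v|\ge0$, $u$ consists of ordinary letters of color $i$, and $v$ consists of non-dividers of color $\bar\imath$.

DEFINITION 8. Let $\triangleright,\triangleleft$ be end markers. A *mirror system* over $\Gamma$ consists of

- a finite set $F\subseteq\{\epsilon,\triangleright\}\Gamma^*\{\epsilon,\triangleleft\}$ of words of length at least two;
- a finite set $E$ of pairs $(x,y)$ with $x\in\Gamma^+$ and $y\in\Gamma^+\cup\{\triangleleft\}$.

A word $w\in\Gamma^*$ is *valid* if $\triangleright w\triangleleft$ has no factor in $F$ and no factor $xzy$ such that $(x,y)\in E$ and $z$ is $i$-balanced, where $i$ is the color of the last letter of $x$.

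LEMMA 9. *There is a mirror system in which every valid word is well-colored and ends in $\diamond_1\ast^n$ for some $n\in K$, and every $n\in K$ arises in this way.*

*Proof.* Take a deterministic Turing machine whose tape is infinite to the right, with a marked first square and blank symbol $\mathtt 0$, that accepts $\mathtt 1^{n-1}$ exactly when $n\in K$. We may assume that it starts and accepts on the first square, never re-enters its initial state, never writes $\mathtt 0$ or $\mathtt 1$, and repeats an accepting configuration forever.

Describe a square by its symbol, together with the state if it is scanned. Let $\iota$ and $\omega$ describe the first square scanned in the initial and the accepting state. A *row* consists of a description of the first square, descriptions of one or more further squares, and a final letter $\dashv$. Its first and last letters are *borders*. The *successor* of a row has the same length, and each of its letters is determined by the old letter and its neighbors in the usual way. The letter $\dashv$ never changes, and a head that moves onto it is lost. Thus $n\in K$ exactly when some row $\iota\mathtt 1^{n-1}\mathtt 0^q{\dashv}$ leads, in an odd number of steps, to a row beginning with $\omega$.

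The ordinary letters are two colored copies of the letters of rows. Choose $F$ to admit exactly the words

$$\rho_s\diamond_0\rho_{s-1}^{R}\diamond_1\cdots\rho_1\diamond_0\rho_0^{R}\diamond_1\ast^n\qquad(s\text{ odd},\ n\ge1),$$

where $R$ denotes reversal and the following hold:

- $\rho_j$ is a row written in color $j\bmod2$;
- $\rho_0$ begins with $\iota$, and $\rho_s$ begins with $\omega$;
- in each row, $\iota$ and $\mathtt 1$ are followed only by $\mathtt 1$, $\mathtt 0$ or $\dashv$, and $\mathtt 0$ only by $\mathtt 0$ or $\dashv$.

All this can be checked on factors of length two and three. Such a word is well-colored, and $\rho_0=\iota\mathtt 1^p\mathtt 0^q{\dashv}$ for some $p,q$.

A pair in $E$ compares factors at equal distances on the two sides of a divider. Put three kinds of pairs into $E$.

1. Pairs of ordinary letters of opposite colors, exactly one of which is a border. These force adjacent rows to have equal length.
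2. Pairs of equally long windows, of length two or three and of opposite colors, that contradict the successor rule when read as the same squares of $\rho_{j+1}$ and $\rho_j$. These force $\rho_{j+1}$ to be the successor of $\rho_j$.
3. The pairs $(x,\ast)$, where $x$ is an ordinary letter of color 0 other than $\iota$ and $\mathtt 1$, and the pair $(\mathtt 1,\triangleleft)$, with $\mathtt 1$ in color 0. These force $p=n-1$.

An accepting computation on $\mathtt 1^{n-1}$ violates none of these conditions. ∎

### 4.2. Blocks with Two Readings

Fix this mirror system. Our rule system has non-terminals $T,O,N$. Its terminals are the ordinary letters of $\Gamma$ and new letters $a_0,a_1,a_2,c,d,e_0,e_1,f,g,h,m,o$. The rules, in order, are:

$$\begin{aligned}
T&\to c\ \mid\ Ne_0T\ \mid\ Ne_1T\\
O&\to o\ \mid\ ogo\\
N&\to cm\ \mid\ c\sigma&&(\sigma\text{ ordinary})\\
N&\to Nh\ \mid\ Td\ \mid\ TfO\\
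N&\to c\,a_i\,N\,e_i\,N\,e_{\bar\imath}\,N\,h&&(i=0,1)\\
N&\to c\,a_2\,N\,e_1\,N\,g\,o
\end{aligned}$$

The system is triangular, with anchors $c,e_0,e_1,o,g,m$, the letters $\sigma$, and $h,d,f,a_0,a_1,a_2$. Call $e_0,e_1$ *separators*, and let $I=\mathrm L(N)\{e_0,e_1\}$. Then $\mathrm L(T)=I^*c$.

Write $b=cm$. Each letter of $\Gamma$ is encoded by a *block*:

$$\begin{aligned}
\langle\diamond_i\rangle&=b\,e_i,\\
\langle\sigma\rangle&=c\,a_i\,Y_\sigma\,e_i,& Y_\sigma&=c\sigma\,e_i\,b\,e_{\bar\imath}\,c\,d\,h\,h\quad(\sigma\text{ ordinary of color }i),\\
\langle\ast\rangle&=c\,a_2\,Y_\ast\,e_1,& Y_\ast&=b\,e_1\,c\,f\,o\,g\,o\,h.
\end{aligned}$$

Extend $\langle\cdot\rangle$ to words by concatenation. For a non-divider $\sigma$ of color $i$, define $Z_\sigma$ by $\langle\sigma\rangle=Z_\sigma he_i$.

The block of a non-divider can be read as a complete member of $I$, or as the beginning of a phrase that extends over later blocks. This device is adapted from the strings with two categories constructed by Vishnikin and Okhotin (2025, Section 3).

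LEMMA 10.

(i) *Every block belongs to $I$.*

(ii) *If $z$ is $i$-balanced, then $\langle z\rangle\in\mathrm L(N)e_{\bar\imath}$.*

(iii) *$\langle\ast^j\rangle b(go)^j\in\mathrm L(N)$ for all $j\ge0$.*

*Proof.* The following bracketings, with $\sigma$ ordinary, show that all the strings $Z$ and $Y$ lie in $\mathrm L(N)$:

$$\begin{aligned}
Z_\sigma&=ca_i\,(c\sigma)_N\,e_i\,(b)_N\,e_{\bar\imath}\,(cd)_N\,h,&
Y_\sigma&=(c\sigma e_ibe_{\bar\imath}c)_T\,d\,h\,h,\\
Z_\ast&=ca_2\,(b)_N\,e_1\,(cfo)_N\,go,&
Y_\ast&=(be_1c)_T\,f\,(ogo)_O\,h.
\end{aligned}$$

This gives (i). Part (ii) is clear for $z=\diamond_{\bar\imath}$. If $z=\sigma z'\tau$ and $\langle z'\rangle=xe_{\bar\imath}$ with $x\in\mathrm L(N)$, then

$$\langle z\rangle=(ca_i\,Y_\sigma\,e_i\,x\,e_{\bar\imath}\,Z_\tau\,h)_N\,e_{\bar\imath}.$$

Part (iii) follows by induction from $\langle\ast\rangle xgo=ca_2Y_\ast e_1xgo$. ∎

DEFINITION 11. For $i\in\{0,1,2\}$, a derivation tree with root $N$ is *$i$-open* if its top rule has anchor $a_i$ and its first $N$-subtree yields $Y_\sigma$, for some $\sigma$ whose block begins with $ca_i$.

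The next lemma shows that strings of blocks have no unintended readings. Consider $W=\langle w\rangle b(go)^l$, with $w$ well-colored and $l\ge1$. A *boundary* of $W$ is the beginning of one of its blocks or of the final $b$. An *$X$-phrase* is an occurrence of a factor of $W$ together with a derivation tree for it from the non-terminal $X$.

LEMMA 12. *Let $x$ be an $N$-phrase of $W$ that begins at a boundary. Then one of the following holds.*

(a) *$x$ is $b$, or $x$ is $Z_\sigma$ or $Z_\sigma h$, where $\langle\sigma\rangle$ is the block that begins there.*

(b) *The tree is $i$-open with $i\in\{0,1\}$, $x$ is followed by $e_{\bar\imath}$, and $xe_{\bar\imath}$ consists of the blocks of an $i$-balanced factor of $w$.*

(c) *The tree is 2-open, and $x=\langle\ast^j\rangle b(go)^j$, where $j\ge1$ and $b$ is the final $b$ of $W$.*

*Proof.* We begin with an observation.

(†) A $T$-phrase followed by $d$ or $f$ begins after the letter $a_i$ of the block containing this $d$ or $f$.

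Otherwise the phrase would contain that $a_i$, and hence the whole subphrase produced by the rule that introduces it. This subphrase ends in $h$ or $o$. But neither letter occurs between $a_i$ and the $d$ or $f$ of the block.

Now consider an $N$-phrase beginning at a $c$ that is not at a boundary. Strip the topmost applications of $N\to Nh$ from its tree. The next rule cannot have an anchor $a_i$, since this $c$ is not followed by such a letter. There are two possibilities.

- The phrase is *short*: it is $cm$ or $c\sigma$. (These are never followed by $h$.)
- The phrase is *long*: by (†), it includes the $d$ or $f$ of the same block and ends before the last separator of that block.

If a long phrase is followed by a separator, this is the last separator of its block.

We prove the lemma by induction on the length of $x$, according to the top rule. The rules $N\to Td$ and $N\to TfO$ are excluded by (†). A rule with a two-letter terminal right-hand side gives $x=b$. If the rule is $N\to Nh$, the subphrase is followed by $h$. By the induction hypothesis it is $Z_\sigma$, and (a) holds. Two cases remain.

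CASE 1. $x=ca_ix_1e_ix_2e_{\bar\imath}x_3h$ with $i\in\{0,1\}$. The block at the beginning of $x$ is $\langle\sigma\rangle$, with $\sigma$ ordinary of color $i$.

Suppose that $x_1$ is short. Then $x_2$ begins at the $b$ inside this block. It cannot be long, since it is followed by $e_{\bar\imath}$ and the block ends in $e_i$. So $x_3$ begins at $cd$. Being followed by $h$, it is $cd$ or $cdh$. Thus (a) holds.

Suppose that $x_1$ is long. Then $x_1=Y_\sigma$, the tree is $i$-open, and $x_2$ begins at the next boundary and is followed by $e_{\bar\imath}$. By the induction hypothesis, $x_2e_{\bar\imath}=\langle z\rangle$, where $z$ is $i$-balanced or a single letter of color $\bar\imath$. In the latter case $z=\diamond_{\bar\imath}$, because $w$ is well-colored, so $z$ is again $i$-balanced. The phrase $x_3$ begins at a boundary and is followed by $h$, so it is $Z_\tau$ for a non-divider $\tau$. Since $w$ is well-colored, $\tau$ has color $\bar\imath$. Hence $x$ is followed by $e_{\bar\imath}$ and $xe_{\bar\imath}=\langle\sigma z\tau\rangle$, which gives (b).

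CASE 2. $x=ca_2x_1e_1x_2go$. The block at the beginning of $x$ is $\langle\ast\rangle$. If $x_1$ is short, then $x_2$ begins at $cf$ and is followed by $g$, so $x_2=cfo$ and $x=Z_\ast$. If $x_1$ is long, then $x_1=Y_\ast$, and $x_2$ begins at the next boundary and is followed by $g$. By the induction hypothesis, $x_2$ is the final $b$ or falls under (c). So $x$ falls under (c). ∎

### 4.3. The Covering Instance

The rules also generate many strings that are not made of blocks. These must all be covered.

For $i\in\{0,1\}$, call a derivation tree with root $N$ *$i$-regular* if its yield followed by $e_i$ is a block, or if it is 0-open or 1-open. Call it *2-regular* if its yield is $b$ or it is 2-open.

LEMMA 13. *For $i\in\{0,1,2\}$ there is a finite set $J_i$ of forms such that $\bigcup_{\alpha\in J_i}\mathrm L(\alpha)$ is the set of yields of the trees with root $N$ that are not $i$-regular.*

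*Proof.* Every rule introduces a terminal, so the height of a tree is at most the length of its yield. Let $\delta$ exceed the length of every block. Whether a tree is $i$-regular then depends only on its truncation at depth $\delta$. Take for $J_i$ the frontiers of the truncations of the trees that are not $i$-regular. ∎

For $v\in\Gamma^+$, let $[v]$ be the form obtained from $\langle v\rangle$ by replacing its initial $c$ with $T$. Then

$$\mathrm L([v])=I^*\langle v\rangle.$$

Fix $n\ge1$. For $0\le r\le s\le n+1$, put $Q_{r,s}=(go)^{n+1+2r-s}(gO)^{s-r}$, so that

$$\mathrm L(Q_{r,s})=\{(go)^{n+1+j}\mid r\le j\le s\}.$$

Write $Q=Q_{0,n+1}$, and let

$$\psi=[\ast]\,N\,Q.$$

The forms $\chi_j$ are the following.

1. $\alpha e_i\psi$ and $[\sigma]\alpha e_i\psi$, for $i\in\{0,1\}$, $\alpha\in J_i$ and $\sigma\in\Gamma$.
2. $[\ast]\,\alpha\,Q$, for $\alpha\in J_2$.
3. $[\ast]\,N\,Q_{n+1,n+1}$.
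4. $[\ast]\,b\,Q_{0,n-1}$.
5. $[\diamond_1\ast]\,N\,Q_{1,n+1}$.
6. $[\ast^{n+2}]\,b\,Q$.
7. For each member of $F$, the form $\lambda\lambda' bQ$ defined as follows. Let $x$ be the member with its end markers deleted. Then $\lambda$ is $\langle x\rangle$ if the member begins with $\triangleright$, and $[x]$ otherwise. Likewise $\lambda'$ is $\langle\ast\rangle$ if the member ends with $\triangleleft$, and $[\ast]$ otherwise.
8. For each $(x,y)\in E$, where the last letter of $x$ has color $i$, the form $[x]Ne_{\bar\imath}\langle y\rangle[\ast]bQ$ if $y\in\Gamma^+$, and the form $[x]Ne_{\bar\imath}\langle\ast\rangle bQ$ if $y=\triangleleft$.

Groups 1 and 2 catch strings that are not made of blocks, and groups 7 and 8 catch invalid words. Groups 3–6 compare the number of final letters $\ast$ with $n$, using only four forms.

Each form generates a non-empty subset of $\mathrm L(\psi)=I^*\langle\ast\rangle\mathrm L(N)\mathrm L(Q)$, by Lemma 10(i). So this is a covering instance. It is computable from $n$, and its rule system and width do not depend on $n$.

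PROPOSITION 14. *The instance is covered if and only if $n\notin K$.*

*Proof.* First suppose that some $W\in\mathrm L(\psi)$ lies in no $\mathrm L(\chi_j)$. We show that $n\in K$. Write

$$W=x_1\cdots x_p\,\langle\ast\rangle\,y\,(go)^{n+1+r},$$

where $x_j\in I$, $y\in\mathrm L(N)$, $0\le r\le n+1$, and $p$ is as large as possible.

Every $x_j$ is a block. Otherwise let $x_j=xe_i$ be the first that is not, and choose a derivation tree of $x$ from $N$. Since $W$ escapes group 1, the tree is $i$-regular, and so it is 0-open or 1-open. Then

$$x_j=\langle\sigma\rangle\cdot x'e\cdot x''he_i,$$

where $x',x''\in\mathrm L(N)$ and $e$ is a separator. This is a product of three members of $I$, contrary to the choice of $p$. Thus $x_1\cdots x_p=\langle w\rangle$ for some word $w$.

By group 3, $r\le n$. By group 2, a derivation tree of $y$ is 2-regular. If it were 2-open, we would have $y=\langle\ast\rangle y'go$ with $y'\in\mathrm L(N)$, and we could increase both $p$ and $r$ by one. So $y=b$. Group 4 now gives $r=n$, and

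$$W=\langle w\ast\rangle\,b\,(go)^{2n+1}.\tag{1}$$

By groups 7 and 8 and Lemma 10(ii), $w$ is valid. It therefore ends in $\diamond_1\ast^q$ with $q\in K$. Group 6 gives $q\le n$. If $q<n$, then $W$ ends in

$$\langle\diamond_1\ast\rangle\cdot\langle\ast^q\rangle b(go)^q\cdot(go)^{n+1+(n-q)},$$

and Lemma 10(iii) puts $W$ in group 5. Hence $n=q\in K$.

Conversely, let $n\in K$. Choose a valid word $w$ ending in $\diamond_1\ast^n$, and define $W\in\mathrm L(\psi)$ by (1). The word $w\ast$ is well-colored, so Lemma 12 applies to $W$.

By that lemma, a member of $I$ that begins at a boundary also ends at one. Moreover, no block is a prefix of another block or of $b(go)^{2n+1}$. So if one of the forms generates $W$, each of its parts $[v]$ or $\langle v\rangle$ ends at a boundary and matches an actual occurrence of $v$ in $w\ast$. A part $b$ followed by $g$ can only match the final $b$. We exclude the groups in turn.

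*Group 1.* An $N$-phrase that begins at a boundary and is followed by $e_i$ has an $i$-regular tree, by Lemma 12. This contradicts $\alpha\in J_i$.

*Group 2.* An $N$-phrase that begins at a boundary and is followed by $g$ is the final $b$ or is 2-open. So its tree is 2-regular.

*Groups 3 and 4.* The string $W$ ends in exactly $2n+1$ copies of $go$. Group 3 requires at least $2n+2$, and group 4 allows at most $2n$.

*Group 5.* By Lemma 12, the $N$-phrase must be $\langle\ast^n\rangle b(go)^n$. It leaves $(go)^{n+1}$, which is not in $\mathrm L(Q_{1,n+1})$.

*Group 6.* The word $w\ast$ ends in only $n+1$ letters $\ast$.

*Group 7.* A match would give a factor of $\triangleright w\triangleleft$ in $F$.

*Group 8.* By Lemma 12, the part $Ne_{\bar\imath}$ matches $\langle z\rangle$, where $z$ is $i$-balanced or a single letter of color $\bar\imath$. Such a letter follows one of color $i$, so it is $\diamond_{\bar\imath}$ and is also $i$-balanced. Then $xzy$ is a factor of $\triangleright w\triangleleft$, contrary to validity.

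So $W$ lies in no $\mathrm L(\chi_j)$. ∎

### 4.4. Proof of the Main Theorem

Apply Lemma 7 to the instance of Section 4.3 until its width is 1. The number of applications is positive and does not depend on $n$, so the same new terminals can be used for all $n$. We obtain a triangular system $H_n$ over a fixed set of terminals, and forms $\psi_n,\chi_n$, such that $\mathrm L(\chi_n)$ is infinite and

$$\mathrm L(\chi_n)\subseteq\mathrm L(\psi_n),\quad\text{with proper inclusion exactly when } n\in K.\tag{2}$$

Take a new non-terminal $S$ and a new terminal $s$. Append to $H_n$ either $S\to s\psi_n$ or $S\to s\chi_n$, with anchor $s$. Proposition 5 turns these two systems into rigid grammars $G_n$ and $G'_n$, which differ only in the type of $s$. Since $\eta$ is injective, (2) gives (ii) and (iii).

Inequivalence is recursively enumerable, because membership is decidable. Taking $K$ to be complete proves the last assertion of Theorem 1. ∎

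## 5. Consequences for Learning

### 5.1. Choosing a Minimal Grammar

*Proof of Theorem 2.* Let $K$ and $\tilde K$ be disjoint recursively enumerable sets of positive integers that no recursive set separates. Construct $H_n,\psi_n,\chi_n$ for $K$ and $\tilde H_n,\tilde\psi_n,\tilde\chi_n$ for $\tilde K$ as in Section 4.4, using disjoint symbols. The concatenation of the two rule lists is triangular. Append one of the rules

$$S\to s\,\chi_n\,\tilde\psi_n,\qquad S\to s\,\psi_n\,\tilde\chi_n,$$

and let $P_n$ and $\tilde P_n$ be the respective rigid grammars given by Proposition 5. They are $k$-valued for every $k\ge1$, and their alphabet does not depend on $n$.

By (2), $\mathrm L(P_n)\subsetneq\mathrm L(\tilde P_n)$ if $n\in K$, and $\mathrm L(\tilde P_n)\subsetneq\mathrm L(P_n)$ if $n\in\tilde K$. So the set

$$\{\,n\mid\mu(\{P_n,\tilde P_n\})=P_n\,\}$$

contains $K$ and is disjoint from $\tilde K$. It would be recursive if $\mu$ were computable. ∎

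### 5.2. The Amount of Data

The passage from undecidable equivalence to large samples follows de la Higuera (1997).

*Proof of Theorem 3.* Take $G_n,G'_n$ from Theorem 1, with $K$ not recursive. Put

$$i_n=1+\max\bigl(\beta(\|G_n\|),\beta(\|G'_n\|)\bigr).$$

Since $\mathrm L(G'_n)$ is infinite, we can compute a number $l_n\ge i_n$ such that it has at least $i_n$ strings of length at most $l_n$. For some $n\in K$, the two languages have the same strings of length at most $l_n$. Otherwise, comparing these strings would decide $K$. Fix such an $n$, so that $\mathrm L(G'_n)\subsetneq\mathrm L(G_n)$.

(i) A subset of $\mathrm L(G_n)$ whose strings have length at most $l_n$ is contained in $\mathrm L(G'_n)$. It is therefore not a tell-tale of $\mathrm L(G_n)$.

(ii) The first $i_n$ strings of the two languages are the same. Given these strings, a learning function is wrong about at least one of the languages.

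(iii) Suppose that both languages had characteristic samples consisting of strings of length at most $l_n$. The union $D$ of these samples would be correctly labeled for both, so $\varphi(D)$ would generate both languages. This is impossible. ∎

## 6. Discussion: Strings and Structures

When the data are functor-argument structures, a tell-tale can be computed from the target grammar. This follows from Proposition 31 and the proof of Proposition 37 of Kanazawa (1996), together with the decidability of inclusion between structure languages (Buszkowski 1987). Kanazawa passes from structures to strings by an argument based on König's Lemma, which yields tell-tales but no bound on them. Theorem 3 shows that no other argument can supply a computable bound.

In his Section 6, Kanazawa compares two kinds of help for a learner of context-free languages: the skeletal phrase structures used by Sakakibara (1992), and tags that distinguish the uses of an ambiguous word. Either kind makes identification in the limit possible. Tags add nothing to the strings of a rigid grammar, however, so Theorem 3 applies to learning from tagged strings. Lexical disambiguation therefore cannot replace structural information if the amount of data is to be computably bounded.

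These results concern exact identification, and they do not exclude approximate learning. Theorem 2 rules out the selection function on which Kanazawa's conservative learner is based, but we have not shown that every conservative learner is non-computable. The alphabet in our construction is large, and the least size for which equivalence is undecidable remains to be determined.
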